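# Where FairGrad Converges: Curvature Limits the Imbalance among Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

FairGrad trains a multi-task model along the direction that maximizes an $\alpha$-fair utility of the task improvements. It is known to approach Pareto stationarity. That property does not depend on $\alpha$, and it also holds at saddle points and at points that ignore some tasks. We study which stationary points FairGrad selects, with its direction and stepsize unchanged. The answer is the condition $0\preceq H\preceq 2LJ_\alpha(\lambda)I$, where $\lambda$ is the vector of limiting task weights, $J_\alpha$ is an explicit fairness index, $H$ is a reduced Hessian, and $L$ is the smoothness constant. For generic smooth nonconvex losses with at least twice as many parameters as tasks, every bounded run converges as a whole sequence. For almost every initialization and $L$, its limit satisfies the condition and gives every task a positive weight. The only possible exceptions form a lower-dimensional set of limits, which is empty for $\alpha\le1$ and for two tasks. Conversely, the strict form of the condition implies local linear convergence. For strongly convex losses with condition number $\kappa$, we obtain the sharp threshold $J_\alpha\ge1/(2\kappa)$.

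## 1 Introduction

In multi-task learning (MTL), several losses share one set of parameters, and their gradients may conflict. MGDA (Désidéri, 2012) resolves the conflict by max-min fairness, and Nash-MTL (Navon et al., 2022) by proportional fairness. FairGrad (Ban and Ji, 2024) places both in a family indexed by a fairness parameter $\alpha$. Ban and Ji proved that a subsequence of its iterates converges to a Pareto stationary point. Their proof uses smoothness, a compact sublevel set, and linear independence of the gradients away from stationarity. Hu et al. (2026) removed linear independence and obtained the optimal $O(1/\sqrt T)$ rate for the stationarity measure.

However, these results do not show that the iterates converge, and they say nothing about the fairness of the final model. Any critical point of a single loss is Pareto stationary, however poorly the other tasks are solved. Since the rate is already optimal, we strengthen the conclusion. Our contributions are as follows.

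- We observe that the FairGrad stepsize is inversely proportional to a fairness index $J_\alpha$ of the task weights. We prove that limits obey $0\preceq H\preceq2LJ_\alpha I$, apart from explicitly described exceptions, and that the strict inequalities give local linear convergence (Theorem 6.3).
- For generic nonconvex losses, we prove convergence of the whole sequence, second-order stationarity, and a positive lower bound on every task weight. Linear independence is not assumed (Theorem 6.4).
- For strongly convex losses, we find the sharp limit on task imbalance for every $\alpha$ and every number of tasks (Theorem 6.5).

## 2 Related Work

**Convergence of Gradient Aggregation.** The closest results are those of Ban and Ji (2024) and Hu et al. (2026). The latter also give an $O(1/T)$ rate in weighted function value for convex losses, provided that every step decreases every loss. Zhao (2026) analyzes inexact Nash aggregation and proves existence of its weights through a convex potential, an argument that we reuse for general $\alpha$. These guarantees neither bound the limiting weights from below nor give second-order conditions.

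**Stability of Gradient Methods.** For one objective, gradient descent with stepsize $\eta$ typically avoids strict saddles (Lee et al., 2016) and minima with curvature above $2/\eta$ (Wu et al., 2018; Crăciun and Ghoshdastidar, 2024). We follow the local-to-global scheme of Lee et al. and the classical invariant-cone argument; see Muşat and Boumal (2026) for a recent center-stable set theorem. The idea of discarding exceptional stepsizes comes from Muşat and Boumal (2025). The new difficulty is that the effective stepsize of FairGrad diverges when a weight vanishes. The update map need not even be continuous there, so the usual stable manifold theorem does not apply.

**Geometry of Pareto Sets.** The rank condition and the reduced Hessian go back to Smale (1973) and Wan (1975). Hamada et al. (2019) show that the rank condition is generic for strongly convex problems in sufficiently high dimension. Our genericity proof uses standard jet counting (Golubitsky and Guillemin, 1973).

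## 3 Preliminaries

### 3.1 Pareto Stationarity and Curvature

Let $l=(l_1,\dots,l_K)$ be losses on $\mathbb R^m$, with $2\le K\le m$ and average $\mathcal L=\frac1K\sum_il_i$. Let $G(\theta)=[\nabla l_1(\theta),\dots,\nabla l_K(\theta)]$, let $\mathcal W$ be the probability simplex, and set
$$\gamma(\theta)=\min_{\lambda\in\mathcal W}\|G(\theta)\lambda\|,\qquad S=\{\theta:\gamma(\theta)=0\}.$$
Points of $S$ are *Pareto stationary*. A *multiplier* of $\theta^\star\in S$ is a vector $\lambda^\star\in\mathcal W$ with $G(\theta^\star)\lambda^\star=0$.

We call $\theta^\star\in S$ *regular* if $G(\theta^\star)$ has rank $K-1$. Its multiplier is then unique. Let $P^\star$ be the orthogonal projection onto $N=\ker G(\theta^\star)^\top$, the space of directions that change no loss to first order. For $C^2$ losses, define
$$A=P^\star\sum_i\lambda_i^\star\nabla^2l_i(\theta^\star),\qquad H=A|_N .$$
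The symmetric operator $H:N\to N$ is the *reduced Hessian*.

### 3.2 FairGrad

Fix $\alpha\in(0,\infty)$ and write $\bar\alpha=\max\{1,\alpha\}$. At $\theta_t\notin S$, FairGrad finds $w_t>0$ with $G(\theta_t)^\top G(\theta_t)w_t=w_t^{-1/\alpha}$, where powers are entrywise. With the stepsize from the convergence theorem of Ban and Ji (2024), the update is
$$\theta_{t+1}=\theta_t-\eta_tG(\theta_t)w_t,\qquad \eta_t=\frac{\sum_iw_{t,i}^{-1/\alpha}}{LK\sum_iw_{t,i}^{1-1/\alpha}}.\tag{1}$$
A *run* is a sequence generated by (1). A run that enters $S$ stops and is regarded as constant afterwards. All other runs are called *infinite*.

## 4 A Fairness Index in the Stepsize

For $\lambda\in\mathcal W$ with positive entries, define
$$y(\lambda)=\frac{K\lambda^{-1/\alpha}}{\sum_j\lambda_j^{-1/\alpha}},\qquad J_\alpha(\lambda)=\lambda^\top y(\lambda)=K\,\frac{\sum_i\lambda_i^{1-1/\alpha}}{\sum_i\lambda_i^{-1/\alpha}}.$$
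Thus $J_\alpha$ is $K$ times a Lehmer mean of the weights. Set $J_\alpha(\lambda)=0$ if the smallest entry $\lambda_{\min}$ is zero.

**Proposition 4.1.** *(a) The index $J_\alpha:\mathcal W\to[0,1]$ is continuous, is nondecreasing in $\alpha$, and equals $1$ exactly at the uniform weights. Moreover,*
$$J_\alpha(\lambda)\le K(K\lambda_{\min})^{1/\bar\alpha}.\tag{2}$$
*(b) For $\theta\notin S$, the weights $w(\theta)$ exist and are unique. They are $C^1$ in $\theta$ if the losses are $C^2$. With $\lambda=w/\|w\|_1$, the update (1) is the map*
$$F(\theta)=\theta-\frac1L\Phi(\theta),\qquad\Phi=\frac{G\lambda}{J_\alpha(\lambda)},$$
*and*
$$G^\top\Phi=\|\Phi\|^2\,y(\lambda).\tag{3}$$

FairGrad therefore takes a gradient step on the weighted loss $\lambda^\top l$ with stepsize $1/(LJ_\alpha(\lambda))$. Unbalanced weights make this stepsize large, and the iterates then overshoot unless the curvature is small.

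## 5 Toy Example

Let $l_i(\theta)=\frac12\|\theta-c_i\|^2$ for two distinct points $c_1,c_2\in\mathbb R^2$, and let $L=1$. The Pareto set is the segment $[c_1,c_2]$. MGDA with stepsize $1$ projects onto this segment, so it can end anywhere on it.

By Theorem 6.5, every infinite FairGrad run converges to a point $\lambda_1^\star c_1+\lambda_2^\star c_2$ with $J_\alpha(\lambda^\star)\ge\frac12$. For $\rho=\lambda^\star_{\max}/\lambda^\star_{\min}$, this condition reads
$$(\rho-3)(\rho^{1/\alpha}-3)\le8 .$$
It gives the following bounds, each of which is sharp.

| $\alpha$ | Upper bound on $\rho$ | Lower bound on each weight |
|---|---|---|
| $1/2$ | $2+\sqrt3$ | $\approx0.211$ |
| $1$ | $3+2\sqrt2$ | $\approx0.146$ |
| $2$ | $7+4\sqrt3$ | $\approx0.067$ |

A larger $\alpha$ thus allows more of the Pareto front, including less balanced points.

## 6 Theoretical Analysis

Complete proofs are in Appendix A. The first assumption is the smoothness condition of Ban and Ji (2024).

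**Assumption 6.1.** Every $l_i$ has an $L$-Lipschitz gradient, where $L$ is the constant in (1). We call any such $L$ *admissible*.

Statements involving $H$ need one more derivative.

**Assumption 6.2.** Every $l_i$ is $C^2$.

We call a regular point *exceptional* if three conditions hold together: $\alpha>1$, its multiplier has a zero entry, and its reduced Hessian is singular.

**Theorem 6.3.** *Let Assumptions 6.1 and 6.2 hold. Below, $\theta^\star$ denotes a regular point with multiplier $\lambda^\star$ and reduced Hessian $H$.*

*(a) If $\theta^\star$ is a cluster point of a bounded run and $H$ is nonsingular, then the whole run converges to $\theta^\star$.*

*(b) If an infinite run converges to $\theta^\star$, then $H$ has an eigenvalue in $[0,2LJ_\alpha(\lambda^\star)]$. In particular, $\lambda^\star>0$ whenever $H$ is nonsingular.*

*(c) For all admissible $L$ outside a countable set, the following holds for almost every $\theta_0$. If the run is infinite and converges to a regular point $\theta^\star$ that is not exceptional, then*
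$$0\preceq H\preceq2LJ_\alpha(\lambda^\star)\,I.\tag{4}$$

*(d) Conversely, suppose $0\prec H\prec2LJ_\alpha(\lambda^\star)I$. Then $\theta^\star$ is a strict local Pareto optimum. There are $C>0$ and $r\in(0,1)$ such that every run started sufficiently near $\theta^\star$ converges to some $\theta_\infty\in S$, with $\|\theta_t-\theta_\infty\|\le Cr^t\|\theta_0-\theta^\star\|$.*

*Proof sketch.* We track the shortest vector $b(\theta)$ in the affine hull of the gradients, which is $C^1$ even where $F$ is singular. To leading order, one step multiplies $b$ by $I-H/(LJ_\alpha)$. This gives (b) and (d). For (c), we prove a corresponding estimate for the difference of two runs, which for $\alpha\le1$ remains uniform as $J_\alpha\to0$. It confines the runs that stay near an unstable point to a null set.

The next theorem removes the convergence and regularity hypotheses for generic losses. Given $C^\infty$ losses $l_i^0$ with Lipschitz gradients, consider
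$$l_i(\theta)=l_i^0(\theta)+e^{-\|\theta\|^2}q_i(\theta),\tag{5}$$
where the $q_i$ are polynomials of degree at most $2K+1$. These perturbations can be arbitrarily small. They preserve Lipschitz continuity of the gradients and coercivity of $\mathcal L$. If $\mathcal L$ is coercive, every run is bounded.

**Theorem 6.4.** *Let $m\ge2K$. For Lebesgue-almost every choice of coefficients in (5), the following hold for every $\alpha\in(0,\infty)$.*

*(a) For every admissible $L$, every bounded run converges to a regular Pareto stationary point.*

*(b) For all admissible $L$ outside a countable set and almost every $\theta_0$, the limit of a bounded run either is exceptional or satisfies (4) and*
$$\min_i\lambda_i^\star\ \ge\ \frac1K\Big(\frac{\|H\|}{2KL}\Big)^{\bar\alpha}>0 .$$

*(c) There are no exceptional points if $\alpha\le1$ or $K=2$. Otherwise they lie in finitely many submanifolds of dimension at most $K-3$.*

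*Proof sketch.* The cluster points of a bounded run form a connected subset of $S$ on which $l$ is constant. Generically, at most $K$ stationary points share a loss vector, so there is only one cluster point. The remaining claims follow from dimension counts and Theorem 6.3.

Under strong convexity, we need neither second derivatives nor a random initialization.

**Theorem 6.5.** *Let Assumption 6.1 hold, let every $l_i$ be $\mu$-strongly convex, and set $\kappa=L/\mu$. Every run converges to a Pareto optimal point. If the run is infinite and its limit has a unique multiplier $\lambda^\star$, then*
$$J_\alpha(\lambda^\star)\ge\frac1{2\kappa},\qquad\text{and hence}\qquad\min_i\lambda_i^\star\ge\frac{1}{K(2K\kappa)^{\bar\alpha}}.$$
*The threshold $1/(2\kappa)$ is sharp. For every $K$, $\alpha$ and $\kappa\ge1$, there are such losses for which the limiting multipliers of infinite runs are dense in $\{\lambda:J_\alpha(\lambda)>1/(2\kappa)\}$.*

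*Proof sketch.* Below the threshold, every late step would increase $\lambda^{\star\top}l$, although the run converges to its minimizer. Quadratic losses show sharpness.

## 7 Conclusion

We strengthened the guarantee for FairGrad from first-order stationarity to generic convergence of the whole sequence, together with a description of the limit. The parameter $\alpha$ enters through one index, which bounds the curvature at which a given imbalance of weights can persist.

One case remains open. For $\alpha>1$ and $K\ge3$, we have not shown that exceptional points attract only a null set of initializations. Our results also concern exact gradients, exact weights and the stepsize (1), and do not cover stochastic or adaptive optimizers.

## Impact Statement

This work is theoretical. Its bounds concern balance among task weights and do not certify fairness toward people or groups.

## References

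- Ban, H. and Ji, K. Fair resource allocation in multi-task learning. *ICML*, 2024. arXiv:2402.15638.
- Bochnak, J., Coste, M., and Roy, M.-F. *Real Algebraic Geometry*. Springer, 1998.
- Crăciun, A. and Ghoshdastidar, D. On the convergence of gradient descent for large learning rates. arXiv:2402.13108, 2024.
- Désidéri, J.-A. Multiple-gradient descent algorithm (MGDA) for multiobjective optimization. *C. R. Math.*, 350, 2012.
- Golubitsky, M. and Guillemin, V. *Stable Mappings and Their Singularities*. Springer, 1973.
- Guillemin, V. and Pollack, A. *Differential Topology*. Prentice-Hall, 1974.
- Hamada, N., Hayano, K., Ichiki, S., Kabata, Y., and Teramoto, H. Topology of Pareto sets of strongly convex problems. arXiv:1904.03615, 2019.
- Hu, Z., Ho, K., and Yu, Y. A unified framework for gradient aggregation in multi-objective optimization. arXiv:2605.30452, 2026.
- Lee, J. D., Simchowitz, M., Jordan, M. I., and Recht, B. Gradient descent converges to minimizers. arXiv:1602.04915, 2016.
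- Muşat, A.-A. and Boumal, N. Gradient descent avoids strict saddles with a simple line-search method too. arXiv:2507.13804, 2025.
- Muşat, A.-A. and Boumal, N. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782, 2026.
- Navon, A., et al. Multi-task learning as a bargaining game. *ICML*, 2022.
- Ostrowski, A. M. *Solution of Equations and Systems of Equations*. Academic Press, 1966.
- Smale, S. Global analysis and economics I: Pareto optimum and a generalization of Morse theory. In *Dynamical Systems*, Academic Press, 1973.
- Wan, Y.-H. On local Pareto optima. *J. Math. Econom.*, 2, 1975.
- Wu, L., Ma, C., and E, W. How SGD selects the global minima in over-parameterized learning: A dynamical stability perspective. *NeurIPS*, 2018.
- Zhao, J. Nash gradient aggregation as risk budgeting. arXiv:2611.35897, 2026.

## A Proofs

We write $J$ and $y$ for $J_\alpha(\lambda(\theta))$ and $y(\lambda(\theta))$. A subscript $t$ denotes evaluation at $\theta_t$, and a prime denotes evaluation at $\theta'$. Note that $y>0$ and $\sum_iy_i=K$.

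### A.1 The Fairness Index

*Proof of Proposition 4.1.* (a) For $\lambda>0$, the number $J_\alpha/K$ is the mean of $\lambda_i$ when $i$ is drawn with probability proportional to $\lambda_i^{-s}$, where $s=1/\alpha$. At $s=0$ this mean is $1/K$. Its derivative in $s$ is $-\operatorname{Cov}(\lambda_i,\log\lambda_i)$, which is negative unless $\lambda$ is uniform. This proves monotonicity, the bound $J_\alpha\le1$, and the equality case.

We have $\sum_i\lambda_i^{-1/\alpha}\ge\lambda_{\min}^{-1/\alpha}$. The sum $\sum_i\lambda_i^{1-1/\alpha}$ is at most $K^{1/\alpha}$ for $\alpha\ge1$, by concavity, and at most $K\lambda_{\min}^{1-1/\alpha}$ for $\alpha\le1$. This proves (2), and hence continuity at the boundary of $\mathcal W$.

(b) The positive solutions of the weight equation are the critical points of
$$\Psi(w)=\tfrac12\|Gw\|^2-\sum_i\int_1^{w_i}s^{-1/\alpha}\,ds .$$
Its Hessian $G^\top G+\alpha^{-1}\operatorname{diag}(w^{-1-1/\alpha})$ is positive definite. Since $\Psi(w)\ge\frac12\gamma^2\|w\|_1^2-\|w\|_1$ and $\gamma>0$, its lower semicontinuous extension attains a minimum on the closed orthant. On the boundary, $\Psi=+\infty$ if $\alpha\le1$, and the derivative in a zero coordinate is $-\infty$ if $\alpha>1$. The minimizer is therefore positive, and it is the only critical point. The implicit function theorem gives the $C^1$ dependence.

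Substituting $w=\|w\|_1\lambda$ into (1) gives the formula for $F$. The weight equation shows that $G^\top\Phi=cy$ for a scalar $c$. Multiplying by $\lambda^\top$ gives $J\|\Phi\|^2=cJ$, which proves (3). ∎

### A.2 Descent

The summability below is the descent estimate of Ban and Ji (2024). Its consequence for $\gamma$ is the rate of Hu et al. (2026).

**Lemma A.1.** *Under Assumption 6.1, $\mathcal L(\theta_t)$ is nonincreasing. Along a bounded infinite run,*
$$\sum_t\gamma(\theta_t)^2\le\sum_t\|\Phi_t\|^2\le2L\big(\mathcal L(\theta_0)-\inf_t\mathcal L(\theta_t)\big)<\infty .$$
*The cluster points of such a run form a nonempty connected subset of $S$ on which $l$ is constant.*

*Proof.* Smoothness and (3) give
$$\Big|l_i(\theta_{t+1})-l_i(\theta_t)+\frac{y_{t,i}}L\|\Phi_t\|^2\Big|\le\frac{\|\Phi_t\|^2}{2L}.$$
Averaging over $i$ gives $\mathcal L(\theta_{t+1})\le\mathcal L(\theta_t)-\|\Phi_t\|^2/(2L)$. Together with $\gamma\le\|G\lambda\|\le\|\Phi\|$, this proves the bound. By continuity of $\gamma$, all cluster points lie in $S$.

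Since $0<y_{t,i}\le K$, the increments of each $l_i(\theta_t)$ are absolutely summable, so $l(\theta_t)$ converges. Finally, a bounded sequence whose increments tend to zero has a connected set of cluster points (Ostrowski, 1966). ∎

### A.3 Estimates near a Regular Point

Let Assumption 6.2 hold. Fix a regular point $\theta^\star$, and put $J^\star=J_\alpha(\lambda^\star)$ and $M=J^\star I-A/L$.

Let the columns of $E\in\mathbb R^{K\times(K-1)}$ be a basis of $\mathbf 1^\perp$. The kernel of $G(\theta^\star)$ is spanned by $\lambda^\star\notin\mathbf 1^\perp$, so $GE$ has full column rank near $\theta^\star$. There we define the $C^1$ maps
$$Q=E(E^\top G^\top GE)^{-1}E^\top,\quad P=I-GQG^\top,\quad\nu=\lambda^\star-QG^\top G\lambda^\star,\quad b=G\nu=PG\lambda^\star .$$
The matrix $P$ is the orthogonal projection onto the orthogonal complement of the range of $GE$, and $P(\theta^\star)=P^\star$. Hence $b=PG\lambda$ for every $\lambda\in\mathcal W$, so $b$ vanishes on $S$. Since $G(\theta^\star)\lambda^\star=0$, the derivative of $b$ at $\theta^\star$ is $A$.

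We have $QG^\top Gz=z$ for all $z\in\mathbf 1^\perp$. For $\theta\notin S$, apply this to $z=\lambda(\theta)-\lambda^\star$, use (3), and then multiply by $G$. This gives
$$\lambda=\nu+QR,\qquad J\Phi=b+GQR,\qquad\text{where } R=\|\Phi\|^2Jy.\tag{6}$$

Let
$$U_\delta=\{\theta\notin S:\ \|\theta-\theta^\star\|<\delta,\ \|\Phi(\theta)\|<\delta\}.$$
Every infinite run converging to $\theta^\star$ eventually stays in $U_\delta$. Below, $o(\cdot)$ is uniform over $U_\delta$ as $\delta\to0$, and $C$ denotes constants independent of small $\delta$. Since $\|R\|\le K\delta\|J\Phi\|$ and $\Phi\ne0$, (6) implies
$$\lambda=\lambda^\star+o(1),\qquad J=J^\star+o(1),\qquad b\ne0,\qquad J\Phi=b+o(\|b\|).\tag{7}$$

**Lemma A.2.** *Let $s_-$ and $s_+$ be the smallest and largest values of $|J^\star-h/L|$ over the eigenvalues $h$ of $H$. For $\theta\in U_\delta$,*
$$(s_--o(1))\|b(\theta)\|\le J\,\|b(F(\theta))\|\le(s_++o(1))\|b(\theta)\|.$$

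*Proof.* Since $b$ is $C^1$, we have $b(F(\theta))=b-A\Phi/L+o(\|\Phi\|)$. Multiplying by $J$ and using (7) gives $Jb(F(\theta))=Mb+o(\|b\|)$. Moreover, $b=Pb=P^\star b+o(\|b\|)$. The claim follows because $M$ acts on $N$ as the symmetric operator $J^\star I-H/L$. ∎

The next lemma replaces the Jacobian of $F$, which may not exist at $\theta^\star$.

**Lemma A.3.** *Suppose $\alpha\le1$ or $\lambda^\star>0$. For $\theta,\theta'\in U_\delta$ and $e=\theta-\theta'$,*
$$J\,\big(F(\theta)-F(\theta')\big)=Me+o(\|e\|).$$

*Proof.* Regard $y$ and $J$ as functions of $\lambda$. Differentiation gives $|\partial_jy_i|\le y_i/(\alpha\lambda_j)$. Since $y_j\le J/\lambda_j$, it follows that
$$|\partial_jJ|\le\Big(1+\frac1\alpha\Big)\frac J{\lambda_j},\qquad|\partial_j(Jy_i)|\le K\Big(1+\frac2\alpha\Big)\frac J{\lambda_j}.$$
If $\alpha\le1$, then (2) gives $J/\lambda_j\le K^2$ on the whole open simplex. If $\lambda^\star>0$, this ratio is bounded near $\lambda^\star$. In both cases,
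$$|J-J'|+\|Jy-J'y'\|\le C\|\lambda-\lambda'\|.$$

Put $X=J\|\Phi-\Phi'\|$. We have $\|R'\|\le K\delta^2$ and
$$R-R'=(\|\Phi\|^2-\|\Phi'\|^2)Jy+\|\Phi'\|^2(Jy-J'y'),$$
so $\|R-R'\|\le C\delta X+C\delta^2\|\lambda-\lambda'\|$. The maps $\nu$, $Q$ and $GQ$ are Lipschitz near $\theta^\star$. The first identity in (6) therefore gives
$$\|\lambda-\lambda'\|\le C\|e\|+C\delta X+C\delta^2\|\lambda-\lambda'\|.$$
For small $\delta$, this yields $\|\lambda-\lambda'\|\le C(\|e\|+\delta X)$. The second identity in (6) gives
$$J(\Phi-\Phi')=(b-b')+(GQR-G'Q'R')-(J-J')\Phi'.$$
The first term is $Ae+o(\|e\|)$. By the preceding bounds, the other two have norm at most $C\delta(\|e\|+X)$. Taking norms shows that $X\le C\|e\|$ for small $\delta$. Hence $J(\Phi-\Phi')=Ae+o(\|e\|)$. Combining this with $Je=J^\star e+o(\|e\|)$ proves the lemma. ∎

### A.4 Limits of FairGrad

*Proof of Theorem 6.3.*

**(a)** We may assume that the run is infinite. By Lemma A.1, it suffices to show that $\theta^\star$ is isolated in $S\cap\{l=l(\theta^\star)\}$. Otherwise, other points of this set approach $\theta^\star$ along a limiting unit direction $v$. Constancy of $l$ gives $v\in N$. Since $b$ vanishes at these points, $Hv=Av=0$. This contradicts nonsingularity.

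**(b)** If $H$ has no eigenvalue in $[0,2LJ^\star]$, then $s_->J^\star$. By Lemma A.2 and (7), $\|b(\theta_{t+1})\|\ge\|b(\theta_t)\|>0$ for all large $t$. This contradicts $b(\theta_t)\to0$. If $\lambda^\star$ has a zero entry, the interval is $\{0\}$, so $H$ is singular.

**(c)** Call a regular point *unstable* if it violates (4) and the hypothesis of Lemma A.3 holds there. By (b), a regular nonexceptional limit of an infinite run satisfies that hypothesis. It therefore suffices to show that the infinite runs converging to unstable points start in a null set.

*Step 1: runs that stay near an unstable point.* At an unstable point, $M$ has an eigenvalue of modulus greater than $J^\star$. Split $\mathbb R^m=V^u\oplus V^s$ into the real $M$-invariant subspaces belonging to eigenvalues of modulus greater than $J^\star$ and at most $J^\star$, respectively. Then $V^u\ne\{0\}$. By the spectral radius formula, there are numbers $J^\star<r_1<r_2$ and norms on these subspaces such that
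$$|Me|\ge r_2|e|\ \text{ on }V^u,\qquad|Me|\le r_1|e|\ \text{ on }V^s .$$
Set $|e|=\max\{|e^u|,|e^s|\}$ and $\bar r=(r_1+r_2)/2$. Choose $\delta$ so that $J\le r_1$ on $U_\delta$ and the error in Lemma A.3 has norm at most $\frac12(r_2-r_1)|e|$.

Let $B(\theta^\star)$ be the set of starting points of infinite runs contained in $U_\delta$. Suppose two distinct points of this set have a difference $e$ with $|e^u|\ge|e^s|$. The difference $e_+$ of their images satisfies
$$J|e_+^u|\ge\bar r|e|\ge J|e_+^s|.$$
Thus $|e^u_+|\ge|e^s_+|$ and $|e_+|\ge(\bar r/r_1)|e|$. By induction the two runs separate without bound, which is impossible in $U_\delta$. Hence $|e^u|<|e^s|$ for every such pair. So $B(\theta^\star)$ is a Lipschitz graph over a subset of the proper subspace $V^s$, and it is null.

*Step 2: preimages of null sets.* On the open set $\Omega=\mathbb R^m\setminus S$, the map $\Phi$ is $C^1$ and does not depend on $L$. Let
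$$Z_L=\{\theta\in\Omega:\det(LI-D\Phi(\theta))=0\}.$$
Each point belongs to at most $m$ of these sets. The standard Gaussian measures of any finitely many of them thus sum to at most $m$, so only countably many have positive measure. For every other $L$, the map $F$ is a local $C^1$ diffeomorphism on the open set $\Omega\setminus Z_L$, which has full measure in $\Omega$. A countable cover by neighborhoods on which $F$ is a diffeomorphism shows that preimages of null sets under $F|_\Omega$ are null.

*Step 3: covering.* Cover the unstable points by the open balls of radius $\delta(\theta^\star)$ from Step 1. Extract a countable subcover, with centers $\theta^\star_k$. An infinite run converging to an unstable point eventually stays in one of these balls, and it has $\Phi_t\to0$. Hence $\theta_t\in B(\theta_k^\star)$ for some $t$ and $k$. Its starting point lies in $\bigcup_{t,k}(F|_\Omega)^{-t}(B(\theta^\star_k))$, which is null.

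**(d)** The hypothesis gives $\lambda^\star>0$ and $s_+<J^\star$. Suppose points $\theta\ne\theta^\star$ with $l(\theta)\le l(\theta^\star)$ approach $\theta^\star$ along a limiting unit direction $v$. Then $G(\theta^\star)^\top v\le0$. Since $\lambda^\star>0$ and $G(\theta^\star)\lambda^\star=0$, this forces $v\in N$. A second-order expansion of $\lambda^{\star\top}l$ gives $v^\top Hv\le0$, a contradiction. So $\theta^\star$ is a strict local Pareto optimum.

Multiplying (3) by $\lambda^{\star\top}$ and using $\lambda^{\star\top}y\ge K\lambda^\star_{\min}$ gives
$$\|\Phi(\theta)\|\le\frac{\|G(\theta)\lambda^\star\|}{K\lambda^\star_{\min}} .$$
Hence, for every $\delta>0$, some ball $V$ around $\theta^\star$ satisfies $V\setminus S\subset U_\delta$. Fix $r\in(s_+/J^\star,1)$. For small $\delta$, Lemma A.2 and (7) give
$$\|b(F(\theta))\|\le r\|b(\theta)\|,\qquad\|F(\theta)-\theta\|\le C\|b(\theta)\|\qquad\text{on }V\setminus S .$$
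Also $\|b(\theta_0)\|\le C\|\theta_0-\theta^\star\|$. While the run stays in $V$, its $t$-th step therefore has length at most $Cr^t\|\theta_0-\theta^\star\|$. Summing these lengths shows that a run started sufficiently near $\theta^\star$ never leaves $V$ and converges at the stated rate. Its limit lies in $S$, either because the run stops or by Lemma A.1. ∎

### A.5 Generic Losses

We use two standard facts.

- *Parametric transversality* (Guillemin and Pollack, 1974). Let $\Gamma(x,q)$ be a smooth submersion on a product of open subsets of Euclidean spaces, and let $Z$ be a submanifold of the target of codimension $c$. For almost every $q$, the set $\{x:\Gamma(x,q)\in Z\}$ is empty or a submanifold of codimension $c$. In particular, it is empty if $c$ exceeds the dimension of $x$.
- A semialgebraic set is a finite union of smooth submanifolds of at most its dimension (Bochnak et al., 1998).

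*Proof of Theorem 6.4.* Put $n=m-K+1$, so that $2n>m$. The $m\times K$ matrices of rank at most $K-j$ have codimension $j(n+j-1)$.

First let $\Gamma(\theta,q)$ list the values, gradients and Hessians of the losses (5) at $\theta$. Quadratic polynomials $q_i$ already realize arbitrary such data, so $\Gamma$ is a submersion. We apply the two facts to four semialgebraic sets.

1. Rank at most $K-1$ has codimension $n\ge1$. Hence $S$ is null.
2. Rank at most $K-2$ has codimension $2(n+1)>m$. Hence every point of $S$ is regular.
3. At a regular point, $G$ determines $\lambda^\star$ and the $n$-dimensional space $N$. The equation $H=0$ then imposes $n(n+1)/2$ independent linear conditions on the Hessians. The total codimension is at least $2n>m$. Hence $H\ne0$ throughout $S$.
4. If $\lambda_j^\star=0$, the other $K-1$ columns of $G$ are dependent, which has codimension $n+1$. For each such regular $G$, the equation $\det H=0$ is a nontrivial polynomial condition on the Hessians. Points with both properties thus lie in finitely many submanifolds of dimension at most $m-n-2=K-3$.

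The fourth count proves (c).

Next let $\Gamma$ list the values and gradients at $K+1$ distinct points $x_0,\dots,x_K$. An affine function times $\prod_{k\ne j}\|\theta-x_k\|^2$ has degree at most $2K+1$. It can have any value and gradient at $x_j$, while both vanish at the other points. The same is true after multiplication by $e^{-\|\theta\|^2}$, so this $\Gamma$ is also a submersion. Requiring rank below $K$ at all $K+1$ points, together with equal loss vectors, has codimension
$$(K+1)n+K^2=(K+1)m+1 .$$
This exceeds the dimension of $(x_0,\dots,x_K)$. Hence, for almost every $q$, at most $K$ points of $S$ share a loss vector. None of these conditions on $q$ involves $\alpha$ or $L$.

By Lemma A.1, the cluster set of a bounded infinite run is now finite and connected, so it is a single point. With the second count, this proves (a).

For (b), take $L$ as in Step 2 of Appendix A.4. Since $S$ is null, so are its iterated preimages, and almost every run is infinite. Theorem 6.3(c) gives (4) at nonexceptional limits. The third count and (2) then give
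$$0<\|H\|\le2LK(K\lambda^\star_{\min})^{1/\bar\alpha},$$
which is the stated bound. ∎

### A.6 Strongly Convex Losses

*Proof of Theorem 6.5.* Every run is bounded because $\mathcal L$ is coercive and nonincreasing along the run. It therefore has a cluster point $\theta^\star\in S$. If $\lambda^\star$ is a multiplier there, then $\theta^\star$ is the unique minimizer of $f=\lambda^{\star\top}l$. No other point satisfies $l(\theta)\le l(\theta^\star)$. Hence $\theta^\star$ is Pareto optimal and, by Lemma A.1, it is the only cluster point.

Now let the run be infinite and $\lambda^\star$ unique. Since $\|G(\theta_t)\lambda_t\|\le\|\Phi_t\|\to0$, every cluster point of $\lambda_t$ is a multiplier, so $\lambda_t\to\lambda^\star$. The bound $|\lambda^{\star\top}y_t-J_t|\le K\|\lambda^\star-\lambda_t\|_\infty$ and continuity of $J_\alpha$ give $\lambda^{\star\top}y_t\to J_\alpha(\lambda^\star)$. By strong convexity and (3),
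$$f(\theta_{t+1})-f(\theta_t)\ge\frac{\|\Phi_t\|^2}L\Big(\frac1{2\kappa}-\lambda^{\star\top}y_t\Big).$$
If $J_\alpha(\lambda^\star)<1/(2\kappa)$, then $f(\theta_t)$ is eventually strictly increasing while converging to $\min f$, which is impossible. The bound on the weights follows from (2).

For sharpness, take $l_i(\theta)=\frac\mu2\|\theta-c_i\|^2$ with affinely independent $c_i$, and set $L=\kappa\mu$. Then $S$ is the convex hull of the $c_i$. Each point $\theta^\star=\sum_i\lambda_i^\star c_i$ of $S$ is regular, with multiplier $\lambda^\star$ and $H=\mu I$.

Suppose $J_\alpha(\lambda^\star)>1/(2\kappa)$ and $J_\alpha(\lambda^\star)\ne1/\kappa$. Start near $\theta^\star$ but outside the affine hull of the $c_i$, which is possible because $m\ge K$. By Theorem 6.3(d), its proof, and (7), a sufficiently close start keeps the run arbitrarily close to $\theta^\star$ and keeps $J_t\ne1/\kappa$. Each step multiplies the displacement orthogonal to the affine hull by $1-1/(\kappa J_t)\ne0$. The run is therefore infinite, and its limiting multiplier is arbitrarily close to $\lambda^\star$.

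Finally, $J_\alpha$ is analytic and nonconstant on the open simplex, so $\{J_\alpha=1/\kappa\}$ is nowhere dense. This proves the density claim. Since $J_\alpha$ is continuous and takes every value in $[0,1]$, the threshold $1/(2\kappa)$ cannot be increased. ∎
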